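# OMP-Net with matrix weights approximates most sparse signals at a depth independent of the sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—OMP-Net unrolls Orthogonal Matching Pursuit (OMP) after replacing its argmax by a softmax. Each layer adds one atom, which suggests that $s$-sparse signals need $s$ layers. We show that far fewer suffice. Take any distribution of $s$-sparse signals in $\mathbb R^N$ and an independent Gaussian matrix with $m$ rows, where $(2+\gamma)s\log N\le m\le N$. If $N$ is large in terms of $\gamma,\varepsilon,p$, there are weights for which the unmodified network attains relative error $\varepsilon$, up to a noise term, with probability $1-p$. Its depth depends only on $\gamma,\varepsilon,p$ and is nearly linear in $\log(1/\varepsilon)$. Hard selection needs at least $(1-\varepsilon^2)s$ iterations on flat signals, whatever the weights. We also treat nonuniform support priors, and deterministic matrices with a restricted isometry property that includes the constant vector. The exceptional set is unavoidable: every OMP-Net with fewer than $s$ layers returns zero on some $s$-sparse unit vector. Our weights vary between layers and are block diagonal plus low rank. The recovery theorems are existence results in exact arithmetic.**

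***Index Terms*—Algorithm unrolling, OMP, softmax, depth separation, compressed sensing**

## I. Introduction

One purpose of unrolling an algorithm is to obtain a network that needs fewer layers than the algorithm needs iterations. This is especially desirable for OMP, which spends at least one iteration on each nonzero entry that it recovers.

Mohammad-Taheri, Colbrook and Brugiapaglia [1], [2] unrolled OMP by relaxing its selection rule with softsort [3] and training a weight matrix inside that rule. They proved that the relaxation stays close to OMP when its temperature is small compared with the gaps between correlations. They also showed experimentally that the trained network, OMP-Net, can outperform OMP on structured data.

To our knowledge, the published guarantees for OMP-Net all pass through this comparison with OMP, so they cannot show an advantage over it. In particular, they require depth at least $s$. For this reason, [1] proposes unrolling a different algorithm for high-dimensional problems.

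We prove that OMP-Net itself can work at a depth independent of $s$, and that soft selection is what makes this possible. Our contributions, all for real data, are the following.

- For Gaussian measurements, any signal distribution and large $N$, we construct an OMP-Net whose depth depends only on the accuracy, the failure probability and the sampling margin $\gamma$. It uses $(2+\gamma)s\log N$ measurements. Given a support prior, the code length of the support replaces $s\log N$ in the leading term (Theorem 1).
- We obtain a similar depth for deterministic matrices under a restricted isometry condition on sparse-plus-constant vectors. Here the observations must have a density, and $s$ and $N/s$ must be large enough (Theorem 2).
- We show that no OMP-Net with fewer than $s$ layers approximates all $s$-sparse signals. With shared weights, the network fails on a 2-sparse signal at every depth (Theorem 3).

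The definition of OMP-Net in [1] allows an arbitrary weight matrix in each layer, while its experiments use a shared diagonal one. Our construction uses the general definition. We make no claim that training finds these weights.

## II. Background

We observe $y=Ax+e$, where $A\in\mathbb R^{m\times N}$ has columns $a_j$ and $x$ has at most $s$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm. For $D\subseteq[N]$, $\mathbb R^D$ is the space of vectors supported in $D$, $z_D$ is the restriction of $z$ to $D$, and $\mathbf 1_D$ is the indicator of $D$. We abbreviate $\mathbf 1=\mathbf 1_{[N]}$ and $\mathbf 1_j=\mathbf 1_{\{j\}}$. Scalar functions act on vectors entrywise.

### A. OMP-Net

OMP-Net uses only the first row of softsort, which is a softmax [2]. Given $\tau>0$ and $W^{(1)},\dots,W^{(L)}\in\mathbb R^{N\times N}$, it sets $x^{(0)}=0$ and computes

$$
\begin{aligned}
\phi^{(l)}&=\mathsf{softmax}\big(|W^{(l)}A^\top(y-Ax^{(l-1)})|/\tau\big),\\
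x^{(l)}&=\Phi^{(l)}(A\Phi^{(l)})^\dagger y,\qquad \Phi^{(l)}=[\phi^{(1)},\dots,\phi^{(l)}].
\end{aligned}\tag{1}
$$

Thus $x^{(l)}$ is a least-squares fit in the span of the first $l$ *atoms* $\phi^{(1)},\dots,\phi^{(l)}$.

Weighted OMP replaces the softmax by the indicator of a largest entry. Its $L$th iterate is $L$-sparse. On a *flat* signal, with $s$ nonzero entries of equal magnitude, relative error $\varepsilon$ therefore requires

$$L\ge(1-\varepsilon^2)s\tag{2}$$

for every choice of weights and measurement matrix.

### B. Measurements and depth

Tropp and Gilbert [4] showed that OMP recovers a fixed signal in $s$ iterations from $O(s\log N)$ Gaussian measurements. Fletcher and Rangan [5] showed that the constant 2 suffices asymptotically. Geometric convergence at a rate independent of $s$ is known for other methods under suitable conditions, including CoSaMP [6] and learned iterative soft thresholding [7], [8]. Those methods have a sign-preserving thresholding step built in.

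Our proof uses an auxiliary pursuit that thresholds correlations at a multiple of the residual norm. This idea comes from stagewise pursuits [9], and related algorithms appear in [10], [11]. Our Gaussian analysis adapts the independence argument of [4]. Support priors were used in greedy selection in [12].

### C. Signs: the main obstacle

A soft atom can cover many coordinates, but its entries are positive and do not change when the residual changes sign. It also cannot threshold, since the exponential either lets the largest correlation dominate or leaves all the small ones in the atom. One could try to combine several atoms, but the least-squares step changes the residual after each of them.

Our main new step is a way to add atoms that barely change the residual, and later release one prescribed combination of them. It relies on cancellation between nearly dependent vectors. A related mechanism makes classes of neural networks non-closed [13].

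## III. Main results

### A. Recovery at a depth independent of the sparsity

*Theorem 1 (Gaussian measurements):* For each $\gamma\in(0,1]$ there is $C=C(\gamma)$ with the following property. Let $\varepsilon,p\in(0,1/2)$ and $T=\lceil C\log(1/(\varepsilon p))\rceil$. There is a depth

$$L\le CT\log^C(T/p),$$

depending only on $\gamma,\varepsilon,p$, for which the following holds.

Let $\pi$ be a probability vector on $[N]$ with positive entries. Let $(x,e)$ be a random pair such that, almost surely, $x$ is $s$-sparse and $\sum_{j\in\operatorname{supp}x}\log(1/\pi_j)\le H$. Let $A$ be independent of $(x,e)$, with independent $\mathcal N(0,1/m)$ entries. Suppose that

$$(2+\gamma)H+C\big(s\log(T/p)+L\big)\le m\le N,\qquad N\ge CsL/p.\tag{3}$$

Then for every $\tau>0$ there are weights, depending on $A$ and on the law of $(x,e)$, such that

$$\|x-x^{(L)}\|\le\varepsilon\|x\|+C\|e\|$$

with probability at least $1-p$ over $(A,x,e)$.

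*Remark 1:* The uniform prior gives $H=s\log N$ for every distribution. Fix $\gamma,\varepsilon,p$ and apply the theorem with $\gamma/2$. For all large $N$, condition (3) then follows from $(2+\gamma)s\log N\le m\le N$. At the sampling rate of [5], OMP-Net thus has bounded depth, while weighted OMP is subject to (2).

*Remark 2:* In the structured experiments of [1], all supports lie in a fixed set of $n$ coordinates. Taking $\pi_j\ge1/(2n)$ on that set gives $H=s\log(2n)$. The required number of measurements is then independent of $N$.

For deterministic matrices, let $\delta_k^+$ be the smallest $\delta$ such that

$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$

whenever $z$ is a $k$-sparse vector plus a multiple of $\mathbf 1$.

*Theorem 2 (Restricted isometries):* There is an absolute constant $C$ with the following property. Let $\varepsilon,p\in(0,1/2)$ and $T=\lceil C\log(1/(\varepsilon p))\rceil$. There is a depth $L\le CT\log^2(T/p)$, depending only on $\varepsilon,p$, for which the following holds.

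Suppose that $s\ge L$, $N\ge CsL/p$, $A$ has rank $m$, and

$$\delta^+_{131s}\le\frac1{48\sqrt T},\qquad \delta^+_{131sT}\le\frac12.\tag{4}$$

Let $(x,e)$ be a random pair such that $x$ is $s$-sparse and $y=Ax+e$ has a density. Then for every $\tau>0$ there are weights, depending on $A$ and on the law of $(x,e)$, such that

$$\|x-x^{(L)}\|\le\varepsilon\|x\|+C\sqrt T\,\|e\|$$

with probability at least $1-p$.

*Remark 3:* By (11) below and a union bound over supports, Gaussian matrices satisfy (4) with high probability when $m\ge C'sT\log(N/s)$. For fixed $\varepsilon$ and $p$, bounded depth is therefore possible even when $s$, $m$ and $N$ grow proportionally. The error $e$ may depend on $x$, so it can include the measurements of a compressible signal's tail.

### B. Uniform recovery needs $s$ layers

*Theorem 3 (Topological barrier):* Let $A$ and $\tau>0$ be arbitrary. Suppose that $W^{(1)},\dots,W^{(L)}$ take fewer than $s$ distinct values. Then every $S\subseteq[N]$ of size $s$ supports a unit vector $x$ for which (1), run on $y=Ax$, returns $x^{(L)}=0$.

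*Proof:* Let $W_1,\dots,W_d$ be the distinct weights, where $d<s$. On the unit sphere of $\mathbb R^S$, put $\phi_i(x)=\mathsf{softmax}(|W_iA^\top Ax|/\tau)$. These maps are continuous and even. Hence

$$x\mapsto\big(\langle Ax,A\phi_i(x)\rangle\big)_{i=1}^d$$

is continuous and odd, and it has a zero $x$ by the Borsuk–Ulam theorem. For this $x$, suppose that the iterates before layer $l$ are zero. Then all columns of $\Phi^{(l)}$ are among the $\phi_i(x)$, so $(A\Phi^{(l)})^\top y=0$ and $x^{(l)}=0$. Induction completes the proof. ∎

The theorem covers every network with $L<s$. Taking $s=2$, it also covers every network with shared weights. This use of Borsuk–Ulam is familiar from lower bounds for nonlinear widths [14].

## IV. Proofs of the recovery theorems

For a subspace $V\subseteq\mathbb R^N$, let $r(V)$ be the component of $y$ orthogonal to $AV$. If $A$ is injective on $V$, let $x(V)$ be the unique least-squares solution in $V$. Throughout this section, $A$ has rank $m$.

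### A. An auxiliary pursuit

Fix integers $T,q$ and put $L=1+T(12q+1)$. Reserve a set $J$ of $L-1$ coordinates and split it into $T$ groups. Group $t$ consists of one coordinate $j_t$ and $4q$ ordered triples $I_{t,i,k}$, where $i\in[q]$ and $k\in[4]$. Let $J_t$ be the union of these triples.

Fix vectors $\xi_{t,i}\in\mathbb R^m$ and a nonnegative vector $\lambda\in\mathbb R^N$ that vanishes on $J$. Write $\operatorname{soft}(v;b)=\operatorname{sign}(v)(|v|-b)_+$.

For $D\subseteq[N]\setminus J$, the *pursuit on $D$* starts from $V_0=\mathbb R\mathbf 1$. Its stages $t=1,\dots,T$ are

$$
\begin{aligned}
\bar V_t&=V_{t-1}+\operatorname{span}\{\mathbf 1_{I_{t,i,k}}\}_{i,k},\\
r_t&=r(\bar V_t),\qquad v_t=A^\top r_t,\qquad \rho_t=\max_i|\langle\xi_{t,i},r_t\rangle|,\\
g_t&=\operatorname{soft}(v_t;\rho_t\lambda)_{D\cup\{j_1,\dots,j_t\}},\\
V_t&=V_{t-1}+\mathbb R^{J_t}+\mathbb Rg_t.
\end{aligned}\tag{5}
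$$

We have $V_{t-1}\subseteq\bar V_t\subseteq V_t$, so the residual norms do not increase. All these spaces lie in

$$F_D=\mathbb R^{D\cup J}+\mathbb R\mathbf 1.$$

The *full pursuit* is the one with $D=[N]\setminus J$. By induction, it coincides with the pursuit on $D$ if either of the two satisfies

$$|v_t(j)|\le\rho_t\lambda_j\qquad\text{for all }t\text{ and all }j\notin D\cup J.\tag{6}$$

We call a pursuit *regular* if the following hold.

- (R1) $A$ is injective on $V_T$, and $r(V_T)\ne0$.
- (R2) For every $t$, $g_t\notin V_{t-1}+\mathbb R^{J_t}$, and $v_t$ is nonzero at the first coordinate of each triple in group $t$.
- (R3) For every $t$, the numbers $|\langle\xi_{t,i},r_t\rangle|$, $i\in[q]$, are nonzero and distinct.

### B. Realizing the pursuit with softmax layers

*Proposition 1 (Emulation):* There is a family of $L$-layer OMP-Nets, indexed by $\eta\in\{1,1/2,1/3,\dots\}$ and $\zeta\in\mathbb R^m$ and not depending on $y$, with the following property. Suppose that the full pursuit for $y$ is regular and that $\rho_t\ge\|r_t\|$ for all $t$. Then, for almost every $\zeta$, the network output tends to $x(V_T)$ as $\eta\to0$. Each weight matrix is the sum of a matrix of rank at most $q$ and a block diagonal matrix with blocks of size at most 3, up to a permutation of the coordinates.

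*Proof:* We specify each layer through $U=WA^\top/\tau$. Since $AA^\dagger=I$, the matrix $U=BA^\top+\sum_iu_i\xi_i^\top$ is realized by

$$W=\tau\Big(B+\sum_iu_i(A^\dagger\xi_i)^\top\Big).$$

The stated structure of $W$ can be read from the formulas below.

The first layer has $U=0$ and puts $\mathbf 1$ in the span of the atoms. Afterwards, a layer with incoming residual $r'$ enlarges the span by the vector $\exp(|Ur'|)-\mathbf 1$. In particular, $U=\mathbf 1_I\zeta^\top$ adds $\mathbf 1_I$ if $\langle\zeta,r'\rangle\neq0$. We call this an *indicator layer*. For now we assume that every indicator layer adds its indicator, and we justify this at the end.

Convergence of subspaces means convergence of their orthogonal projectors. We use two elementary facts.

- If $V^\eta\to V$ and $u_i^\eta\to u_i$, with the $u_i$ independent modulo $V$, then $V^\eta+\operatorname{span}\{u_i^\eta\}\to V+\operatorname{span}\{u_i\}$.
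- If $V^\eta\to V$ and $A$ is injective on $V$, then $x(V^\eta)\to x(V)$ and $r(V^\eta)\to r(V)$.

All limit spaces below lie in $V_T$, so (R1) supplies the injectivity.

Suppose that the span of the atoms so far tends to $V_{t-1}$. We append $12q+1$ layers after which it tends to $V_t$. Every element of $V_{t-1}$ is constant on $J_t\cup\{j_t\}$, so

$$V_{t-1}\cap\mathbb R^{J_t}=\{0\}.\tag{7}$$

We drop the index $t$ from $r,v,\rho,g,\xi$ and the triples. Put $\mu_i=\langle\xi_i,r\rangle$ and $\sigma_i=\operatorname{sign}\mu_i$, and let $i^*$ be the index with $|\mu_{i^*}|=\rho$.

*Step 1: thresholding as a sum of absolute values.* Let $\Omega=([N]\setminus J)\cup\{j_1,\dots,j_t\}$ and $\Lambda=\max_j\|a_j\|$. Set

$$(u_1,u_2,u_3,u_4)=(\Lambda\mathbf 1,-\Lambda\mathbf 1,-\lambda,\lambda),\qquad c_k=(-1)^{k+1}.$$

Let $U_{ik}$ equal $A^\top+u_k\xi_i^\top$ on the rows in $\Omega$ and zero on the other rows. For real $w$ and $b$,

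$$|w+b|-|w-b|=2\operatorname{sign}(b)\big(w-\operatorname{soft}(w;|b|)\big).$$

Since $\|v\|_\infty\le\Lambda\|r\|\le\Lambda\rho$, this gives

$$\sum_{k=1}^4c_k|U_{i^*k}r|=2\sigma_{i^*}g.\tag{8}$$

*Step 2: directions that leave the residual unchanged.* Use $4q$ indicator layers to add $\mathbf 1_I$ for each triple $I$ in group $t$. By (7), the span now tends to $\bar V_t$.

Let $K_I$ be the skew-symmetric matrix that acts on the coordinates of $I$ by

$$(z_1,z_2,z_3)\mapsto(z_2-z_3,\ z_3-z_1,\ z_1-z_2)$$

and is zero elsewhere. In the same coordinates, put $\psi_I(z)=z_2-z_3$. The kernel of $\psi_I$ in $\mathbb R^I$ is spanned by $\mathbf 1_I$ and $\mathbf 1_{I(1)}$, where $I(1)$ is the first coordinate of $I$.

Since $\mathbf 1_I\in\bar V_t$, the entries of $v$ on $I$ sum to zero. Hence $\psi_I(K_Iv)=-3v(I(1))$, which is nonzero by (R2). So $\mathbf 1_I$, $\mathbf 1_{I(1)}$ and $K_Iv$ form a basis of $\mathbb R^I$. Moreover,

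$$\langle r,AK_Iv\rangle=\langle v,K_Iv\rangle=0.\tag{9}$$

Adding any of the vectors $K_Iv$ to $\bar V_t$ therefore leaves its residual unchanged.

*Step 3: storing the absolute values.* For each triple $I=I_{ik}$ in turn, use a layer with

$$U=\mathbf 1_I\xi_i^\top+\eta K_IA^\top+\eta^2U_{ik}.$$

Suppose that its incoming residual $r'$ tends to $r$, as it does for the first of these layers. Write $v'=A^\top r'$ and $\mu_i'=\langle\xi_i,r'\rangle$. For small $\eta$, the vector $|Ur'|$ equals $|\mu_i'|+\sigma_i\eta K_Iv'$ on $I$, equals $\eta^2|U_{ik}r'|$ on $\Omega$, and vanishes elsewhere.

Subtract $(\exp|\mu_i'|-1)\mathbf 1_I$ from the added vector, and multiply the result by $\sigma_i\exp(-|\mu_i'|)/\eta$. This does not change the enlarged span. It shows that the layer adds $b_I^\eta+\eta f_I^\eta$, where $b_I^\eta\in\mathbb R^I$ and

$$b_I^\eta\to K_Iv,\qquad f_I^\eta\to\sigma_i\exp(-|\mu_i|)\,|U_{ik}r|.\tag{10}$$

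The added vector tends to $K_Iv$. By (7) and (9), the outgoing residual also tends to $r$. By induction, (10) holds for all $4q$ triples.

*Step 4: selecting one combination.* Next use one layer with

$$U=\sum_{i,k}\big(\eta^{-1}\mathbf 1_{I_{ik}}\xi_i^\top+\eta c_kK_{I_{ik}}A^\top\big).$$

Let primes now refer to this layer's incoming residual, which tends to $r$. For small $\eta$, modulo the indicators of the triples, the added vector vanishes outside $J_t$ and equals

$$\exp(|\mu_i'|/\eta)\big(\exp(\sigma_ic_k\eta K_{I_{ik}}v')-1\big)\quad\text{on }I_{ik}.$$

Divide it by $\eta\exp(|\mu_{i^*}'|/\eta)$ and call the result $d^\eta$. By (R3), $\exp((|\mu'_i|-|\mu'_{i^*}|)/\eta)\to0$ for $i\ne i^*$. Thus $d^\eta\in\mathbb R^{J_t}$ and

$$d^\eta\to\sigma_{i^*}\sum_kc_kK_{I_{i^*k}}v.$$

*Step 5: releasing it.* Use $4q$ indicator layers to add the vectors $\mathbf 1_{I(1)}$. Set $\beta_I^\eta=\psi_I(d^\eta)/\psi_I(b_I^\eta)$, whose denominator has a nonzero limit. The vector $d^\eta-\sum_I\beta_I^\eta b_I^\eta$ lies in $\mathbb R^{J_t}$ and is annihilated by every $\psi_I$. It therefore lies exactly in the span of the indicators added in this stage.

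Consequently, without changing the span, we may replace the generator $d^\eta$ by $\sum_I\beta_I^\eta f_I^\eta$. The coefficient $\beta^\eta_{I_{ik}}$ tends to $\sigma_{i^*}c_k$ if $i=i^*$ and to zero otherwise. By (8) and (10),

$$\sum_I\beta_I^\eta f_I^\eta\to2\sigma_{i^*}\exp(-\rho)\,g.$$

The other new generators tend to a basis of $\mathbb R^{J_t}$. By (7) and (R2), all these limits are independent modulo $V_{t-1}$. Hence the span tends to $V_t$.

After $T$ stages the span tends to $V_T$, and the output tends to $x(V_T)$.

It remains to justify the assumption on indicator layers. The process analyzed under that assumption does not depend on $\zeta$. Its final residual tends to $r(V_T)\ne0$, so all its residuals are nonzero for small $\eta$. Almost every $\zeta$ is orthogonal to none of these countably many nonzero vectors. For such $\zeta$ and small $\eta$, induction over the layers shows that the network agrees with the analyzed process. ∎

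### C. Three properties of the pursuit

From now on, the $\xi_{t,i}$ are independent $\mathcal N(0,\kappa^{-2}I_m)$ vectors, independent of $(A,x,e)$. The first lemma chooses $\kappa$ and $q$ so that $\rho_t$ estimates $\|r_t\|$.

*Lemma 1 (Thresholds):* Let $\theta\in(0,1]$, $T\ge8\log(8/p)$ and $\ell=\log(8T/p)$. There are $\kappa>0$ and $q\le C_0(4\ell)^{1+1/\theta}$, with $C_0$ absolute, for which any given pursuit has the following properties with probability at least $1-p/4$.

- (i) $\rho_t\ge\|r_t\|$ for all $t$.
- (ii) $\rho_t\le(1+\theta)\|r_t\|$ for at least $T/4$ stages, which we call *good*.

*Proof:* Let $Q(u)=\mathbb P(|Z|>u)$ for a standard normal $Z$. Take $\kappa^2=\theta^{-1}\log(4\ell)$ and $q=\lceil\ell/Q(\kappa)\rceil$. Integrating the density over $[\kappa,\kappa+1]$ gives $Q(\kappa)\ge c\exp(-\kappa^2)$ for an absolute $c>0$. This proves the bound on $q$.

By rotation invariance, the ratios $M_t=\rho_t/\|r_t\|$ are independent copies of $\max_{i\le q}|Z_i|/\kappa$. (If $r_t=0$, define $M_t$ using a fixed unit vector in place of $r_t$.) Thus

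$$\mathbb P(M_t<1)\le\exp(-qQ(\kappa))\le p/(8T).$$

Shifting the Gaussian integral gives $Q((1+\theta)\kappa)\le\exp(-\theta\kappa^2)Q(\kappa)$. Hence

$$\mathbb P(M_t>1+\theta)\le2\ell\exp(-\theta\kappa^2)=1/2.$$

By a union bound, (i) fails with probability at most $p/8$. By Hoeffding's inequality, (ii) fails with probability at most $\exp(-T/8)\le p/8$. ∎

*Lemma 2 (Regularity):* Suppose that $|D|+2L\le m$. The pursuit on $D$ is almost surely regular in each of the following cases.

- (a) $A$ is Gaussian as in Theorem 1, $(x,e)\neq(0,0)$ is fixed, and $x\in\mathbb R^D$.
- (b) $A$ is fixed and injective on $F_D$, and $y$ has a density.

*Proof:* Choose $j_0\notin D\cup J$. We have $\dim F_D=|D|+L<m$, so $A$ is almost surely injective on $F_D$ in case (a) as well. In case (b), and in case (a) with $e\ne0$, we also have $y\notin AF_D$ almost surely.

We prove by induction that $v_t$ is almost surely nonzero at $j_t$ and at the first coordinate of each triple in group $t$. Assume this for the stages before $t$, and consider a vector

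$$\alpha\mathbf 1+z+\sum_{u<t}\alpha_ug_u,$$

where $z$ is supported on triples. Suppose that it lies in $\mathbb R^D$. Reading its coordinates $j_0,j_{t-1},\dots,j_1$ in that order, and then the triples, shows that $\alpha$, all $\alpha_u$ and $z$ vanish. In particular, $\bar V_t\cap\mathbb R^D=\{0\}$. This gives $r_t\neq0$ in the remaining case, namely (a) with $e=0$. So $r_t\ne0$ in all cases, and (R3) holds almost surely at stage $t$.

Let $G$ be the span of $\mathbf 1$, $\mathbb R^D$, the coordinates of the groups before $t$, and the indicators of the triples in group $t$. The residual $r_t$ is determined by $y$, the restriction $A|_G$, and the earlier $\xi$'s. Let $j$ be one of the coordinates to be tested. Then $\mathbf 1_j\notin G$, because an element of $G$ that vanishes at $j_0$ also vanishes at $j_t$ and is constant on each triple in group $t$.

In case (a), condition on $A|_G$ and the $\xi$'s. This fixes $y$ and $r_t$, while $a_j$ remains a nondegenerate Gaussian vector. So $\langle a_j,r_t\rangle\ne0$ almost surely.

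In case (b), $\dim F_D+qT\le m$, so the $\xi$'s are almost surely linearly independent modulo $AF_D$. Fix them. Since $a_j\in AF_D\setminus AG$, there is a vector $w$ orthogonal to $AG$ and to all the $\xi$'s, with $\langle a_j,w\rangle\ne0$. Replacing $y$ by $y+cw$ leaves $g_1,\dots,g_{t-1}$ unchanged and replaces $r_t$ by $r_t+cw$. So $v_t(j)$ vanishes at most once on each line parallel to $w$. By Fubini's theorem, it vanishes only on a null set.

This completes the induction. The coordinate-reading argument with $t=T+1$ now gives $r(V_T)\ne0$ and the independence required in (R2). ∎

*Lemma 3 (Progress):* Consider stage $t$ of the full pursuit, and let $0<\delta\le1/10$. Let $D\subseteq[N]\setminus J$ contain $\operatorname{supp}x$ and the parts of the supports of $g_1,\dots,g_{t-1}$ outside $J$. Suppose that

$$|D|+L\le\delta^2N/2,\qquad\|Ag_t\|\le2\|g_t\|,\qquad\|e\|\le\delta\|r_t\|,$$

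and that $\|Az\|\ge(1-\delta)\|z\|$ on $F_D$. Then

$$\|r(V_t)\|^2\le\|r_t\|^2-\tfrac14\big((1-4\delta)\|r_t\|-\rho_t\|\lambda_D\|\big)_+^2.$$

*Proof:* Write $r_t=Ah+e$ with $h\in x+\bar V_t\subseteq F_D$. Then $\|h\|\le\frac{1+\delta}{1-\delta}\|r_t\|$. Put $B=D\cup\{j_1,\dots,j_t\}$. By (5),

$$h=h'+\alpha\mathbf 1+z,$$

where $h'\in\mathbb R^B$ and $z\in\bar V_t$ is supported on triples. At least $N/2$ entries of $h$ equal $\alpha$, so $|\alpha|\le\sqrt{2/N}\,\|h\|$. Since $h'=h_B-\alpha\mathbf 1_B$, we get $\|h'\|\le(1+\delta)\|h\|$.

The vector $v_t$ is orthogonal to $\bar V_t$. Therefore

$$\langle v_t,h'\rangle=\langle r_t,Ah\rangle\ge(1-\delta)\|r_t\|^2.$$

By Cauchy–Schwarz,

$$\|(v_t)_B\|\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\|r_t\|\ge(1-4\delta)\|r_t\|.$$

Hence $\|g_t\|\ge(1-4\delta)\|r_t\|-\rho_t\|\lambda_D\|$. Finally, $\langle r_t,Ag_t\rangle=\langle v_t,g_t\rangle\ge\|g_t\|^2$, so

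$$\|r(V_t)\|^2\le\|r_t-\tfrac14Ag_t\|^2\le\|r_t\|^2-\tfrac14\|g_t\|^2.\qquad∎$$

### D. Proof of Theorem 1

We use the following standard bound [15, Theorem 9.26]. If an $m\times d$ matrix with $d<m$ has independent $\mathcal N(0,1/m)$ entries, then with probability at least $1-2\exp(-mu^2/2)$ its singular values lie in

$$\big[\,1-\sqrt{d/m}-u,\ 1+\sqrt{d/m}+u\,\big].\tag{11}$$

Set $\delta=\theta=\gamma/42$ and take $q$ from Lemma 1. For $C$ large enough in terms of $\gamma$, the depth $L=1+T(12q+1)$ has the stated size.

Let $J$ consist of the $L-1$ coordinates least likely to belong to $S=\operatorname{supp}x$. Then $\mathbb P(S\cap J\ne\emptyset)\le sL/N\le p/8$. For $j\notin J$, put

$$\lambda_j=\sqrt{\frac2m\log\frac{16T}{p\pi_j}}+\frac\delta{\sqrt s}.$$

Condition on a pair $(x,e)$ with $S\cap J=\emptyset$. If $(x,e)=(0,0)$, every network is exact, so assume otherwise. By (3),

$$\|\lambda_S\|\le\sqrt{2/(2+\gamma)}+\delta\le1-6\delta.\tag{12}$$

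Run the pursuit on $S$. It is almost surely regular by Lemma 2(a), and the conclusions of Lemma 1 fail with probability at most $p/4$. Since $\dim F_S\le s+L$, conditions (3) and (11) show that, with probability at least $1-p/8$,

$$(1-\delta)\|z\|\le\|Az\|\le(1+\delta)\|z\|\qquad(z\in F_S).\tag{13}$$

Condition further on the $\xi$'s and on a restriction $A|_{F_S}$ satisfying (13). This fixes every $r_t$. Let $R=[N]\setminus(S\cup J)$, so that $|R|\ge N/2$. For $j\in R$, the column $a_j$ is conditionally Gaussian, with mean $A\mathbf 1_R/|R|$ and covariance at most $I_m/m$. Since $r_t\perp A\mathbf 1$, the conditional mean of $v_t(j)$ has absolute value

$$\frac{|\langle r_t,A\mathbf 1_{S\cup J}\rangle|}{|R|}\le\frac{4\sqrt{s+L}}N\|r_t\|\le\frac\delta{\sqrt s}\|r_t\|.$$

The Gaussian tail bound now gives $\mathbb P(|v_t(j)|>\lambda_j\|r_t\|)\le p\pi_j/(8T)$. These probabilities sum to at most $p/8$ over $j\in R$ and $t\le T$.

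Outside events of total probability at most $5p/8$, condition (6) therefore holds together with all the properties above. In particular, the pursuit on $S$ is the full pursuit.

Consider a good stage with $\|e\|\le\delta\|r_t\|$. Since $(1-4\delta)-(1+\delta)(1-6\delta)\ge\delta$, Lemma 3 and (12) give

$$\|r(V_t)\|^2\le(1-\delta^2/4)\|r_t\|^2.$$

There are at least $T/4$ good stages, and the residual norms do not increase. For $C$ large enough, it follows that

$$\|r(V_T)\|\le\max\{\|e\|/\delta,\ \varepsilon\|y\|/8\}.\tag{14}$$

Using $\|y\|\le2\|x\|+\|e\|$, we obtain

$$\|x-x(V_T)\|\le2\big(\|r(V_T)\|+\|e\|\big)\le\frac\varepsilon2\|x\|+\frac3\delta\|e\|.\tag{15}$$

Finally, take $\zeta$ to be an independent Gaussian vector and apply Proposition 1. With probability at least $1-5p/8$, the network error is at most $\varepsilon\|x\|+6\|e\|/\delta$ for all sufficiently small $\eta$. Some fixed $\eta$ therefore gives this bound with probability greater than $1-p$. By Fubini's theorem, we can also fix the $\xi$'s and $\zeta$ while keeping the probability at least $1-p$. ∎

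### E. Proof of Theorem 2

Take $\theta=1$ in Lemma 1, which gives the stated depth. Put $\delta=1/(48\sqrt T)$, choose $J$ as above, and set $\lambda_j=1/(8\sqrt s)$ for $j\notin J$. Run the full pursuit. With probability at least $1-3p/8$, the support of $x$ avoids $J$ and the conclusions of Lemma 1 hold. We work on this event.

Each $g_t$ has fewer than $128s$ nonzero entries outside $J$. Otherwise, the restriction of $v_t$ to $128s$ of them would have squared norm greater than $2\|r_t\|^2$, contradicting (4). In particular, $g_t$ is $129s$-sparse and $\|Ag_t\|\le2\|g_t\|$.

Let $D_t$ be the union of $\operatorname{supp}x$ and the supports of $g_1,\dots,g_{t-1}$, with $J$ removed. Then $|D_{T+1}|\le129sT$, and the full pursuit is the pursuit on $D_{T+1}$. Condition (4) implies $m\ge131sT$. So Lemma 2(b) applies to each of the finitely many sets $D\subseteq[N]\setminus J$ with $|D|\le129sT$. The full pursuit is therefore almost surely regular on our event.

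We claim that $|D_{t+1}\setminus D_t|\le s/T$, and hence $|D_t|\le2s$, as long as $\|e\|\le\delta\|r_t\|$. Assume this for the earlier stages and put $E=D_{t+1}\setminus D_t$. As in Lemma 3, write $r_t=Ah+e$, where $h\in F_{D_t}$ and $\|h\|\le2\|r_t\|$.

The vector $h$ is constant outside $D_t\cup J$, so $\|h_E\|\le\sqrt{256s/N}\,\|h\|\le\delta\|h\|$. Also $|D_t\cup J\cup E|\le131s$. For every unit vector $u\in\mathbb R^E$, polarization in (4) gives

$$\langle v_t,u\rangle=\langle Ah,Au\rangle+\langle e,Au\rangle\le\|h_E\|+\delta\|h\|+2\|e\|\le6\delta\|r_t\|.$$

Every entry of $v_t$ on $E$ exceeds $\|r_t\|/(8\sqrt s)$ in magnitude. Thus $|E|\le48^2\delta^2s=s/T$, proving the claim.

Lemma 3 now applies with $D=D_t$ whenever $\|e\|\le\delta\|r_t\|$. At a good stage, $\rho_t\|\lambda_{D_t}\|\le(\sqrt2/4)\|r_t\|$. Since $1-4\delta-\sqrt2/4\ge1/2$, we get

$$\|r(V_t)\|^2\le\tfrac{15}{16}\|r_t\|^2.$$

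This yields (14). The second condition in (4) then yields (15), because $x-x(V_T)\in F_{D_{T+1}}$. Proposition 1 and the final paragraph of the preceding proof complete the argument. ∎

## V. Conclusion and extensions

Soft selection changes how many layers a greedy network needs. Under the hypotheses of Theorem 1 or Theorem 2, OMP-Net reaches a prescribed accuracy, up to noise and with a prescribed probability, at a depth independent of $s$ and $N$. Hard selection needs order $s$ iterations on flat signals. OMP-Net itself needs at least $s$ layers if it must succeed on every signal.

Two questions remain open. First, our construction uses nearly dependent atoms, and we have not bounded the size of the weights or the condition numbers of the least-squares problems. A well-conditioned construction would be a natural step towards a training guarantee. Second, we do not know whether diagonal weights can achieve a depth independent of the sparsity for general signal distributions.

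## References

[1] S. Mohammad-Taheri, M. J. Colbrook, and S. Brugiapaglia, "OMP-Net: Neural network unrolling of weighted Orthogonal Matching Pursuit," in *Proc. CoSeRa*, 2024.

[2] S. Mohammad-Taheri, M. J. Colbrook, and S. Brugiapaglia, "Deep greedy unfolding: Sorting out argsorting in greedy sparse recovery algorithms," arXiv:2505.15661, 2025.

[3] S. Prillo and J. Eisenschlos, "SoftSort: A continuous relaxation for the argsort operator," in *Proc. ICML*, 2020.

[4] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

[5] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 3, 2012.

[6] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, 2009.

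[7] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *Proc. ICML*, 2010.

[8] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," in *Proc. NeurIPS*, 2018.

[9] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[10] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, no. 11, 2009.

[11] H. Le and A. Novikov, "Thresholding greedy pursuit for sparse recovery problems," arXiv:2103.11893, 2021.

[12] J. Scarlett, J. S. Evans, and S. Dey, "Compressed sensing with prior information: Information-theoretic limits and practical decoders," *IEEE Trans. Signal Process.*, vol. 61, no. 2, 2013.

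[13] P. Petersen, M. Raslan, and F. Voigtlaender, "Topological properties of the set of functions generated by neural networks of fixed size," *Found. Comput. Math.*, vol. 21, 2021.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
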